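# LIMITS OF LIFTING IN CONSENSUS CLUSTERING: A CUBE-ROOT LAW FOR NON-UNIFORM NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $N$ noisy clusterings of $n$ objects into $K\ge3$ groups are to be combined, and that each names its groups arbitrarily. Zhou, Dudeja and Amini showed that under uniform label noise one can pass to the average association matrix and still nearly match an oracle that knows the names. We determine how far this lifting approach extends to their non-uniform model, in which each object has its own label distribution. We assume that the correct label is more likely than any other by a margin $\gamma$. For sufficiently large clusters, the expected association matrix always determines the consensus if and only if $\gamma>1/3$. For smaller margins one must record how often $r$ objects share a cluster, and the smallest order that works is $\Theta(\min\{K,\gamma^{-1/3}\})$. It is exactly $K$ when $\gamma\le7/K^3$. Below a constant multiple of this order, every estimator based on the lift has worst-case misclassification rate at least $1/8$ as $N\to\infty$ with $n$ fixed. We also consider unrestricted estimators, with clusters of equal size $m$. The unlifted barycenter is consistent when $m$ and $N$ are both much larger than $\gamma^{-2}\log K$. When $m\gamma^2$ is small, every estimator needs a number of inputs exponential in $\min\{K,(m\gamma^2)^{-1/6}\}$ in the worst case.

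## 1 INTRODUCTION

Repeated runs of a clustering procedure, or repeated draws from a posterior, give different partitions of the same objects. Consensus clustering summarizes them by one partition. The main obstacle is that cluster names carry no meaning from one run to the next, so the runs cannot simply vote.

Write a clustering as a vector in $[K]^n$. The misclassification rate and the barycenter of inputs $y_1,\dots,y_N$ are

$$\mathrm{Mis}(z,y)=\min_\pi\frac1n\sum_{i=1}^n1\{z_i\ne\pi(y_i)\},\qquad \widehat z_{\rm bar}\in\arg\min_{z\in[K]^n}\sum_{j=1}^N\mathrm{Mis}(z,y_j),\tag{1}$$

where $\pi$ ranges over permutations of $[K]$. Zhou, Dudeja and Amini [1] avoid the permutations by *lifting*. Their algorithms keep only the average association matrix $\bar X$, whose $(i,i')$ entry is the fraction of inputs that put $i$ and $i'$ together. They obtain nearly the supervised error rate under a random perturbation model (RPM) in which all wrong labels are equally likely.

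In a posterior sample, an object near the boundary of two clusters tends to alternate between those two. Appendix E of [1] therefore describes a *non-uniform RPM*, with an arbitrary label distribution for each object, and suggests that the theory extends to it with a more involved analysis. We show that there is an obstruction to this extension, and that it lies in the lift.

For example, take $K=3$ and six equally large groups of objects, with label distributions

$$\tfrac13(2,0,1),\quad \tfrac13(2,1,0),\quad \tfrac13(1,2,0),\quad \tfrac13(0,2,1),\quad \tfrac13(0,1,2),\quad \tfrac13(1,0,2).\tag{2}$$

The most likely labels pair the groups as $\{1,2\},\{3,4\},\{5,6\}$. Two objects share a label with probability $5/9$, $4/9$, $2/9$ or $1/9$, according as the cyclic distance between their groups is $0$, $1$, $2$ or $3$. Shifting the list by one place therefore leaves $\mathbb E\bar X$ unchanged, while the pairing becomes $\{2,3\},\{4,5\},\{6,1\}$. Counting triples resolves this example. Our main question is how high one must lift in general.

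**Our contributions** Let $K\ge3$, and suppose that the correct label of each object beats every other label by a margin $\gamma$.

1. For large clusters, pairwise association probabilities always determine the consensus exactly when $\gamma>1/3$ (Section 2.2).
2. For large clusters, the order of lifting that is necessary and sufficient is $\Theta(\min\{K,\gamma^{-1/3}\})$. In particular, a fixed margin gives an order bounded independently of $K$ (Section 2.2).
3. Below a constant multiple of that order, every estimator based on the empirical lift has worst-case risk at least $1/8$ as $N\to\infty$ with $n$ fixed. This includes estimators that use the fluctuations of the lift (Section 2.3).
4. For clusters of equal size $m$, the barycenter (1) is consistent once $m,N\gg\gamma^{-2}\log K$. If $m\gamma^2$ is small, all estimators need a number of inputs exponential in $\min\{K,(m\gamma^2)^{-1/6}\}$ in the worst case. The supervised oracle needs only $O(\gamma^{-2}\log K)$ (Section 3).

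**Related work** Clustering the average association matrix is also known as evidence accumulation [2]. Voting and mean partitions are analyzed in [3; 4]. The closest statistical work is [1], whose theorems concern uniform noise and are not contradicted here. Crowdclustering [5], in which each worker partitions a small batch of objects, is a setting where only low-order information is available.

Recovering label distributions from their inner products is a nonnegative matrix factorization problem. Nguyen, Ibrahim and Fu [6] prove identifiability when there are noiseless anchor objects or the distributions are sufficiently scattered. The configuration (2) is a known example of a non-unique factorization [7]. We show that its margin is the largest at which the *partition* can be ambiguous. Section 2.4 discusses related results on higher-order moments.

## 2 LIMITS OF LIFTED AGGREGATION

A *profile* is a list $P=(p_1,\dots,p_n)$ of probability vectors on $[K]$. It has *margin* $\gamma\in(0,1]$ if there is a vector $z(P)=(z_i)\in[K]^n$ such that

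$$p_i(z_i)\ge p_i(\ell)+\gamma\qquad\text{for all }i\text{ and all }\ell\ne z_i.\tag{3}$$

We call $z(P)$ the consensus. Let $\mathcal P_n(K,\gamma,m)$ be the set of profiles with margin $\gamma$ in which each of the $K$ consensus clusters has at least $m$ objects. Throughout, $K\ge3$.

**Definition 1** (Non-uniform RPM). Draw $y'_{ji}\sim p_i$ independently for $j\in[N]$ and $i\in[n]$. The $j$th input is $y_j=(\pi_j(y'_{ji}))_{i=1}^n$, where the $\pi_j$ are independent uniform permutations of $[K]$.

The noise of [1] is the special case $p_i=\gamma\delta_{z_i}+(1-\gamma)\mathrm{Unif}([K])$.

### 2.1 LIFTING TO HIGHER ORDERS

For $S\subseteq[n]$, let $\bar X_S$ be the fraction of inputs in which all objects of $S$ share a label. The *lift of order $r$* is $\bar X^{(r)}=(\bar X_S)_{2\le|S|\le r}$, so the lift of order 2 is the association matrix. Its entries have means

$$M_S(P)=\sum_{k=1}^K\prod_{i\in S}p_i(k).\tag{4}$$

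Write $P\equiv_rQ$ if $M_S(P)=M_S(Q)$ whenever $|S|\le r$. These numbers contain everything that can be learned by looking at $r$ objects at a time.

**Proposition 1.** *If $P\equiv_rQ$, then the partition that an input induces on any set of at most $r$ objects has the same law under $P$ and $Q$.*

**Definition 2.** Order $r$ *suffices* for $(K,\gamma)$ if there is an $m$ such that, for all $n$ and all $P,Q\in\mathcal P_n(K,\gamma,m)$,

$$P\equiv_rQ\quad\Longrightarrow\quad\mathrm{Mis}(z(P),z(Q))=0.$$

Let $r^*(K,\gamma)$ be the least $r\ge2$ that suffices.

Since $m$ may be arbitrarily large, failures caused merely by small clusters do not count.

### 2.2 THE ORDER THAT IS NEEDED

Set $L_\gamma=\min\{K,\lfloor(7/\gamma)^{1/3}\rfloor\}$. The following is our main result.

**Theorem 1** (Cube-root law). *For all $K\ge3$ and $\gamma\in(0,1]$:*

*(a) $r^*(K,\gamma)=2$ if and only if $\gamma>1/3$.*

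*(b) We have*

$$\min\big\{K,\lfloor(7/\gamma)^{1/3}\rfloor\big\}\ \le\ r^*(K,\gamma)\ \le\ \min\big\{K,\ 6\lceil\gamma^{-1/3}\rceil+1\big\}.\tag{5}$$

*For $r=2$ in (a), and for $r$ equal to the upper bound in (b), clusters of size at least $2rK$ are large enough.*

Thus $r^*=K$ for $\gamma\le7/K^3$. In that range, two profiles can have different consensus partitions although every set of $K-1$ objects behaves identically under them. The proof of the upper bound in (5) recovers the entire profile, up to one relabeling.

The exponent has a simple origin in the lower bound. Place $L$ labels on a circle, and let each label distribution be a constant plus a cosine. Moments of order below $L$ cannot detect a rotation. The probabilities are of order $1/L$, and the relative gap at the peak is of order $1/L^2$, so the margin is of order $1/L^3$. Most of the work is to show that no configuration does better by more than a constant factor, however many labels it uses.

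Appendix E of [1] has in mind distributions with most of their mass on the correct label. This case has an exact answer.

**Corollary 1.** *Replace (3) by the condition $p_i(z_i)\ge\alpha$, where $\alpha>1/2$. The least order that suffices is 2 if $\alpha>2/3$, and 3 otherwise.*

### 2.3 CONSISTENCY

Theorem 1 concerns the mean of the lift. An estimator could also use its fluctuations, so a statistical lower bound needs a further argument. Let $m$ be even and $n=mK$, and define

$$R_N(r)=\inf_{\widehat z}\ \sup_{P\in\mathcal P_n(K,\gamma,m)}\mathbb E_P\,\mathrm{Mis}\big(\widehat z(\bar X^{(r)}),z(P)\big).$$

The estimator may be randomized and may depend on $N$, $K$, $\gamma$ and $m$.

**Theorem 2.** *Fix $K$, $\gamma$, an even $m$ and $r\ge2$, and let $N\to\infty$.*

*(a) If $r\ge r^*(K,\gamma)$ and $m$ is sufficiently large, then $R_N(r)\to0$ exponentially fast.*

*(b) If $r<L_\gamma$, or if $r=2$ and $\gamma<1/3$, then $\liminf R_N(r)>0$.*

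*(c) If $2r<L_\gamma$, then $\liminf R_N(r)\ge1/8$.*

The rate in (a) and the constant in (b) may depend on $n$. The constant in (c) does not, so that bound also holds along sequences with $n\to\infty$ and $N$ growing fast enough.

The basic and spectral algorithms of [1], followed by any number of local refinement steps, use the data only through $\bar X^{(2)}$. They are therefore inconsistent on this class when $\gamma<1/3$. For $K\ge5$ and $\gamma\le7/125$, their limiting worst-case risk is at least $1/8$, however large the clusters are.

The same construction applies when each input reveals only the partition of a batch of fewer than $L_\gamma$ objects, with $L_\gamma\ge3$. By Proposition 1, the two profiles in the proof then generate identically distributed data. The bound $1/8$ holds for every $N$, even if the batches are chosen adaptively.

### 2.4 LITERATURE COMPARISON

The numbers $M_S/K$ are the moments of a uniform mixture of $K$ product distributions. For generic parameters, about $2\log_2K$ variables identify a mixture of $K$ products [8]. Worst-case results use $2K-1$ variables, each of which separates all components [9]; see also [10]. For mixtures with grouped observations, $2K-1$ is the exact worst-case group size [11]. It can be reduced when every $k$ components are linearly independent [12].

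These results do not give a bound independent of $K$ under (3). The margin allows arbitrary ties among wrong labels. A small margin also allows four components to be linearly dependent, as in our construction with $L=4$.

Our upper bound rests on an interpolation result for stochastic matrices (Lemma 2). It combines the Kneser theorem of Mirandola and Zémor [13] for products of subspaces with a trace bound and a Chebyshev polynomial. Passing from interpolation to uniqueness uses the standard idea of simultaneous diagonalization [14]. Matching moments with equally spaced points on a circle is also classical.

## 3 AGGREGATION WITHOUT LIFTING

Theorem 2 leaves open whether the difficulty comes from the lift or from the absence of supervision. For large clusters it comes from the lift. For small clusters there is a second obstruction, which affects every method.

### 3.1 SUPERVISED ORACLE AND THE BARYCENTER

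An oracle that knows the $\pi_j$ can take a plurality vote for each object. By Hoeffding's inequality, its risk is at most $Ke^{-N\gamma^2/2}$. So $O(\gamma^{-2}\log K)$ inputs give any fixed accuracy. The barycenter needs no more when $n/K$ is large enough.

**Proposition 2.** *For every profile with margin $\gamma$, the barycenter (1) satisfies*

$$\mathbb E\,\mathrm{Mis}(\widehat z_{\rm bar},z(P))\le\frac{2\log K}{\gamma^2}\Big(\frac1N+\frac Kn\Big).\tag{6}$$

*Suppose further that $K$ and $\gamma$ are fixed, every cluster has at least $cn$ objects for a fixed $c>0$, $N\to\infty$ and $\log N=o(n)$. Then, with probability tending to one, $\widehat z_{\rm bar}$ is an oracle plurality vote up to relabeling.*

This is a statistical statement, and we do not claim that (1) can be solved efficiently. In the setting of Theorem 2(c), the limiting risk of the barycenter is at most $2\log K/(m\gamma^2)$, while every lifted estimator stays at $1/8$ or above.

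### 3.2 AN EXPONENTIAL PRICE FOR MISSING SUPERVISION

For equal clusters, (6) is useful only if $m\gamma^2\gg\log K$. Under uniform noise, small clusters are no serious obstacle. There $\mathbb E\bar X_{ii'}$ is larger by $\gamma^2$ within clusters than between them, so thresholding succeeds with $O(\gamma^{-4}\log n)$ inputs. No such polynomial bound holds under non-uniform noise.

**Theorem 3.** *Let $m$ be even and $n=mK$. Suppose that $L=\min\{K,\lfloor(m\gamma^2)^{-1/6}\rfloor\}\ge3$. Every estimator $\widehat z$ based on the full inputs satisfies*

$$\sup_{P\in\mathcal P_n(K,\gamma,m)}\mathbb E_P\,\mathrm{Mis}(\widehat z,z(P))\ge\frac18\big(1-N6^{-L}\big).$$

For example, let $\gamma\to0$, $K\asymp1/\gamma$ and $m\asymp\gamma^{-\beta}$. If $\beta>2$, the barycenter is consistent with $\gamma^{-2}\log^2(1/\gamma)$ inputs. If $0\le\beta<2$, every uniformly consistent method needs $\exp(\Omega(\gamma^{-(2-\beta)/6}))$ inputs. The oracle bound does not depend on $\beta$.

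## 4 CONCLUSION AND DISCUSSION

Under non-uniform noise and for large clusters, the association matrix identifies the consensus precisely for margins above $1/3$. No lift of fixed order handles all margins and all $K$, since the required order is $\Theta(\min\{K,\gamma^{-1/3}\})$. Two questions remain open.

**Sample complexity.** We have no upper bound matching the exponent $1/6$ in Theorem 3. Our interpolation argument gives no condition number, so the rate in Theorem 2(a) is not explicit either.

**The constant.** For large $K$ and small $\gamma$, the bounds in (5) differ by a factor of about 3.1. We do not know whether the circle is the extremal configuration.

## REFERENCES

[1] Z. Zhou, G. Dudeja and A. A. Amini. Statistical guarantees for consensus clustering. *ICLR*, 2023.

[2] A. Fred and A. K. Jain. Combining multiple clusterings using evidence accumulation. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2005.

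[3] A. Topchy, M. Law, A. K. Jain and A. Fred. Analysis of consensus partition in cluster ensemble. *ICDM*, 2004.

[4] B. Jain. Asymptotic behavior of mean partitions in consensus clustering. arXiv:1512.06061.

[5] R. Gomes, P. Welinder, A. Krause and P. Perona. Crowdclustering. *NeurIPS*, 2011.

[6] T. Nguyen, S. Ibrahim and X. Fu. Deep clustering with incomplete noisy pairwise annotations: a geometric regularization approach. *ICML*, 2023.

[7] H. Laurberg, M. Christensen, M. Plumbley, L. Hansen and S. Jensen. Theorems on positive data: on the uniqueness of NMF. *Comput. Intell. Neurosci.*, 2008.

[8] E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.

[9] B. Tahmasebi, S. Motahari and M. Maddah-Ali. On the identifiability of finite mixtures of finite product measures. Preprint, 2018.

[10] S. Gordon and L. Schulman. Hadamard extensions and the identification of mixtures of product distributions. arXiv:2101.11688.

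[11] R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.

[12] R. Vandermeulen and R. Saitenmacher. Generalized identifiability bounds for mixture models with grouped samples. arXiv:2207.11164.

[13] D. Mirandola and G. Zémor. Critical pairs for the product Singleton bound. *IEEE Trans. Inform. Theory*, 2015. arXiv:1501.06419.

[14] S. Leurgans, R. Ross and R. Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.*, 1993.

[15] H. Tverberg. A generalization of Radon's theorem. *J. London Math. Soc.*, 1966.

[16] R. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

## A PROOFS

Products of vectors are taken coordinatewise. For subspaces $V,W\subseteq\mathbb R^d$, let $VW$ be the span of the products $vw$ with $v\in V$ and $w\in W$. Let $\mathrm{St}(V)=\{x:xV\subseteq V\}$. Besides Hoeffding's inequality, we use three published results.

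- **Kneser's theorem for subspaces** [13, Theorem 3.3]. For nonzero subspaces $V,W\subseteq\mathbb R^d$, we have $\dim VW\ge\dim V+\dim W-\dim\mathrm{St}(VW)$.
- **Tverberg's theorem** [15]. Any family of at least $(r-1)(d+1)+1$ points in $\mathbb R^d$ can be split into $r$ groups whose convex hulls have a common point.
- **The lattice local limit theorem** [16, Section 22]. Let $\xi_j$ be i.i.d., with a finite support that contains $0$ and generates the group $\mathbb Z^d$. Let $\mu$ and $\Sigma$ be their mean and covariance, and let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density. Then
$$\sup_{x\in\mathbb Z^d}\Big|N^{d/2}\,\mathbb P\Big(\sum_{j\le N}\xi_j=x\Big)-\varphi_\Sigma\Big(\frac{x-N\mu}{\sqrt N}\Big)\Big|\to0.$$

### A.1 PROOF OF PROPOSITION 1

Let $\tau$ be a partition of a set of at most $r$ objects. By independence, the induced partition is equal to or coarser than $\tau$ with probability $\prod_{B\in\tau}M_B$. These probabilities agree under $P$ and $Q$. They determine the probability of each partition, by induction from the coarsest one. $\square$

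### A.2 PROOF OF THEOREM 1: LOWER BOUNDS

Let $L\ge3$, let $m$ be even, and let $0<a\le1/\cos(\pi/2L)$. A *block* has labels $k\in\mathbb Z_L$ and $m/2$ objects of each type $t\in\mathbb Z_{2L}$. An object $i$ of type $t$ has angle $\phi_i=(2t-1)\pi/(2L)$. At *phase* $\psi\in\{0,\pi/L\}$, its label distribution is

$$p_i^\psi(k)=\frac1L\Big(1+a\cos\Big(\phi_i+\psi-\frac{2\pi k}L\Big)\Big).\tag{7}$$

**Lemma 1.** *The two phases define profiles with the following properties.*

1. *Both have margin $\frac{2a}L\sin\frac\pi L\sin\frac\pi{2L}\ge7a/L^3$. All their entries are positive if $a<1/\cos(\pi/2L)$.*
2. *All clusters have size $m$. A cluster of one phase shares at most $m/2$ objects with any cluster of the other.*
3. *The two profiles agree to order $L-1$.*

*Proof.* The cosines in (7) sum to zero over $k$. The angular distances from $\phi_i+\psi$ to the points $2\pi k/L$ are $\frac\pi{2L},\frac{3\pi}{2L},\dots,\frac{(2L-1)\pi}{2L}$. The smallest cosine is therefore $-\cos(\pi/2L)$, which gives nonnegativity and the positivity claim. The margin is $\frac aL(\cos\frac\pi{2L}-\cos\frac{3\pi}{2L})$, which equals the stated product. For $L\ge3$ we have $L\sin\frac\pi L\ge\frac{3\sqrt3}2$ and $L\sin\frac\pi{2L}\ge\frac32$. Since $9\sqrt3/2>7$, property 1 follows.

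Cluster $k$ consists of types $2k$ and $2k+1$ at phase $0$. It consists of types $2k-1$ and $2k$ at phase $\pi/L$. This gives property 2.

Finally, $M_S=\sum_kF(\psi-2\pi k/L)$, where $F$ is a trigonometric polynomial of degree at most $|S|$. The sum over $k$ removes every frequency not divisible by $L$. For $|S|<L$ only the constant term remains, so $M_S$ does not depend on $\psi$. $\square$

For $3\le L\le K$, take $b=\lfloor K/L\rfloor$ blocks on disjoint objects and disjoint labels. Give each remaining label $m$ noiseless objects. Then $n=mK$ and $bL\ge K/2$.

Let $P$ use phase $0$ in every block, and let $Q$ use phase $\pi/L$. If $S$ meets a block without being contained in it, then $M_S=0$ under both. Hence

$$P\equiv_{L-1}Q,\qquad\mathrm{Mis}(z(P),z(Q))\ge\frac{bL}{2K}\ge\frac14.\tag{8}$$

This holds for every even $m$. Taking $a=1$ and $L=L_\gamma$ proves the lower bound in (5), which is trivial if $L_\gamma\le2$. Taking $L=3$ and $a=2/\sqrt3$ gives the distributions (2), with margin $1/3$. Thus $r^*>2$ when $\gamma\le1/3$.

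### A.3 PROOF OF THEOREM 1: PAIRS SUFFICE ABOVE ONE THIRD

Let $\gamma>1/3$. For probability vectors $p,q$ with margin $\gamma$, put

$$\Delta(p,q)=\min_{0\le t\le1}\|tp-(1-t)q\|^2.$$

We first show that

$$p\text{ and }q\text{ have the same mode}\iff\Delta(p,q)\le1/18.\tag{9}$$

If their modes are $k\ne\ell$, then $v=tp-(1-t)q$ satisfies $v(k)-v(\ell)\ge\gamma$. So $\|v\|^2\ge\gamma^2/2>1/18$.

Suppose instead that they share the mode $k$, with masses $\mu=\frac23+x$ and $\nu=\frac23+y$. Both masses exceed $1/3$, and

$$\sum_{\ell\ne k}p(\ell)^2\le(1-\mu)(\mu-\tfrac13)=\tfrac19-x^2.$$

The same holds for $q$ with $y$ in place of $x$. The $k$th coordinate of $\nu p-\mu q$ vanishes, and $p,q\ge0$. Therefore

$$\|\nu p-\mu q\|^2\le\frac{\mu^2+\nu^2}9-\nu^2x^2-\mu^2y^2\le\frac{\mu^2+\nu^2}9-\frac{(x-y)^2}{18}=\frac{(\mu+\nu)^2}{18}.$$

Dividing by $(\mu+\nu)^2$ proves (9).

Now let $P,Q\in\mathcal P_n(K,\gamma,4K)$ satisfy $P\equiv_2Q$. Then $\langle p_i,p_j\rangle=\langle q_i,q_j\rangle$ for $i\ne j$, but the norms may differ. Call $i$ *regular* if $(p_i,q_i)=\sum_{j\ne i}\lambda_j(p_j,q_j)$ for some real $\lambda_j$. For such $i$,

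$$\|p_i\|^2=\sum_{j\ne i}\lambda_j\langle p_j,p_i\rangle=\sum_{j\ne i}\lambda_j\langle q_j,q_i\rangle=\|q_i\|^2.$$

By (9), the two consensus partitions agree on the regular objects.

The vectors $(p_i,q_i)\in\mathbb R^{2K}$ of the non-regular objects are linearly independent, so there are at most $2K$ of them. Every cluster of either partition thus contains a regular object.

Let $i$ be non-regular. By symmetry, assume that $\|q_i\|\le\|p_i\|$. Choose a regular $j$ in the $P$-cluster of $i$. Then $\Delta(q_i,q_j)\le\Delta(p_i,p_j)\le1/18$, so $j$ also lies in the $Q$-cluster of $i$. Every object therefore shares both of its clusters with one regular object, and the partitions coincide. $\square$

### A.4 AN INTERPOLATION LEMMA

The upper bound in (5) depends on the following lemma.

**Lemma 2.** *Let $u_1,\dots,u_K$ be probability vectors on $[K]$ with $u_k(k)\ge u_k(\ell)+\gamma$ for all $\ell\ne k$. Let $V_d$ be the span of all products of at most $d$ of them, with repetition allowed and the empty product equal to $\mathbf 1$. If $s$ is an integer with $s^3\gamma\ge1$, then $V_{3s}=\mathbb R^K$.*

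*Proof.* Suppose not. Choose a nonzero $c\perp V_{3s}$ whose support $J$ is minimal. Let $W_d\subseteq\mathbb R^J$ be the restriction of $V_d$ to $J$, and put $\mu_k=u_k(k)$. We will construct an element of $W_{3s}$ that is not orthogonal to $c$.

**Step 1: the dimension grows linearly.** The orthogonal complement of $W_{3s}$ in $\mathbb R^J$ is spanned by $c$. Otherwise, a combination of two independent vectors in it would have smaller support.

Let $d\le3s$ and $x\in\mathrm{St}(W_d)$. Since $W_{3s}=W_dW_{3s-d}$, we have $xW_{3s}\subseteq W_{3s}$, and so $xc\perp W_{3s}$. Thus $xc$ is a multiple of $c$, and $x$ is constant. This shows that $\dim\mathrm{St}(W_d)=1$.

Kneser's theorem now gives $\dim W_{d+1}\ge\dim W_d+\dim W_1-1$ for $d<s$. Hence

$$\dim W_s\ge1+s(\dim W_1-1).$$

**Step 2: a trace bound.** The matrix $(u_k(\ell))_{k,\ell\in J}$ is nonnegative with row sums at most 1, so its eigenvalues have modulus at most 1. Its rank is at least the number of its nonzero eigenvalues, and hence at least its trace. Its rows lie in $W_1$, so $\dim W_1\ge\sum_{k\in J}\mu_k$.

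Since $c\perp\mathbf 1$, we have $|J|\ge2$. For $k\in J$, the vector $u_k$ is then nonconstant on $J$. So $\dim W_1\ge2$, which gives $\dim W_1-1\ge\frac12\dim W_1$. Combining this with Step 1,

$$\dim W_s>\frac s2\sum_{k\in J}\mu_k.\tag{10}$$

**Step 3: a function with substantial weight on one label.** Give $\mathbb R^J$ the inner product $\sum_\ell|c_\ell|f(\ell)g(\ell)$, and let $(f_e)$ be an orthonormal basis of $W_s$. The numbers $\tau_k=|c_k|\sum_ef_e(k)^2$ sum to $\dim W_s$. By (10), some $k\in J$ has $\tau_k>s\mu_k/2$.

Fix this $k$, and let $g\in W_s$ be $\sum_ef_e(k)f_e$ scaled to unit norm. Then

$$\sum_{\ell\in J}|c_\ell|g(\ell)^2=1,\qquad|c_k|g(k)^2=\tau_k>\frac{s\mu_k}2.\tag{11}$$

**Step 4: amplification by the margin.** The Chebyshev polynomial $T_s$ satisfies $|T_s|\le1$ on $[-1,1]$. It is convex on $[1,\infty)$, with $T_s(1)=1$ and $T_s'(1)=s^2$. Define $h\in W_s$ by

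$$h(\ell)=T_s\Big(\frac{2(u_k(\ell)+\gamma)}{\mu_k}-1\Big).$$

For $\ell\ne k$ the argument lies in $[-1,1]$, so $|h(\ell)|\le1$. Also, $h(k)=T_s(1+2\gamma/\mu_k)\ge2s^2\gamma/\mu_k$.

Since $g^2h\in W_{3s}$, we must have $\sum_\ell c_\ell g(\ell)^2h(\ell)=0$. By (11), the terms with $\ell\ne k$ have total absolute value at most 1. The term with $\ell=k$ has absolute value

$$\tau_kh(k)>\frac{s\mu_k}2\cdot\frac{2s^2\gamma}{\mu_k}=s^3\gamma\ge1.$$

This is a contradiction. $\square$

The cancellation of $\mu_k$ in the last display produces the cube root. Heavy modes make the spaces $W_d$ grow quickly, and light modes make the relative margin large.

### A.5 PROOF OF THE UPPER BOUND IN (5) AND OF COROLLARY 1

Let $P\in\mathcal P_n(K,\gamma,2rK)$, and let $Q$ be any profile on $K$ labels with $P\equiv_rQ$. The moments (4) involve distinct objects, whereas Lemma 2 uses repeated factors. We first bridge this gap.

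**Creating repeated factors.** The points $(p_i,q_i)$ lie in an affine space of dimension $2K-2$, and $2rK\ge(r-1)(2K-1)+1$. By Tverberg's theorem, the $k$th cluster of $P$ splits into groups $G_{k,1},\dots,G_{k,r}$ whose convex hulls share a point $(u_k,w_k)$. Condition (3) is preserved by convex combinations within a cluster, so the $u_k$ satisfy the hypothesis of Lemma 2.

Put $x_\ell=(u_k(\ell))_{k=1}^K$ and $x'_\ell=(w_k(\ell))_{k=1}^K$. We claim that for every polynomial $g$ in $K$ variables and every object $i$,

$$\sum_\ell g(x_\ell)=\sum_\ell g(x'_\ell)\qquad\text{if }\deg g\le r,\tag{12}$$

$$\sum_\ell g(x_\ell)p_i(\ell)=\sum_\ell g(x'_\ell)q_i(\ell)\qquad\text{if }\deg g\le r-1.\tag{13}$$

It is enough to check monomials. In $u_{k_1}\cdots u_{k_d}$, expand the $t$th factor as a convex combination over $G_{k_t,t}$. Expand $w_{k_1}\cdots w_{k_d}$ with the same coefficients. Every resulting product involves distinct objects, so $P\equiv_rQ$ gives (12). For (13), the object $i$ belongs to exactly one group $G_{k,t}$, and we expand using the other $r-1$ values of the second index.

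**The case $r=2D+1$, where $V_D=\mathbb R^K$.** Choose polynomials $g_k$ of degree at most $D$ with $g_k(x_\ell)=1\{k=\ell\}$, and set $A_{k\ell}=g_k(x'_\ell)$. Applying (12) and (13) to the products $g_kg_{k'}$ gives

$$AA^T=I,\qquad A\,\mathrm{diag}(q_i)\,A^T=\mathrm{diag}(p_i).$$

Hence $A\,\mathrm{diag}(q_i)=\mathrm{diag}(p_i)A$. In coordinates, $A_{k\ell}\,(q_i(\ell)-p_i(k))=0$ for all $i,k,\ell$.

Since $\det A\ne0$, there is a permutation $\sigma$ with $A_{k,\sigma(k)}\ne0$ for all $k$. Thus $q_i(\sigma(k))=p_i(k)$, and $Q$ is a relabeling of $P$. By Lemma 2 we may take $D=3\lceil\gamma^{-1/3}\rceil$.

**The case $r=K$.** The points $x_\ell$ are distinct, by the margin condition. Choose a linear form $\lambda$ that is injective on the finite set $\{x_\ell\}\cup\{x'_\ell\}$. By (12), the lists $(\lambda(x_\ell))_\ell$ and $(\lambda(x'_\ell))_\ell$ have the same first $K$ power sums. By Newton's identities they are equal as multisets. After relabeling $Q$, we therefore have $x'_\ell=x_\ell$.

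Apply (13) to the Lagrange polynomials in $\lambda$ for these $K$ points, which have degree $K-1$. This gives $p_i(\ell)=q_i(\ell)$ for all $i$ and $\ell$, and completes the proof of Theorem 1. $\square$

**Proof of Corollary 1.** If $\alpha>1/2$, the matrix $(u_k(\ell))$ is strictly diagonally dominant. So $V_1=\mathbb R^K$, and the argument above with $D=1$ shows that order 3 suffices. If $\alpha>2/3$, the margin is at least $2\alpha-1>1/3$, and order 2 suffices by Theorem 1(a). If $\alpha\le2/3$, the profiles in (8) built from (2) are admissible, so order 2 fails. $\square$

### A.6 PROOF OF THEOREM 2

**(a)** For each partition, the profiles in $\mathcal P_n(K,\gamma,m)$ with that consensus form a compact set. Their images under $P\mapsto(M_S(P))_{2\le|S|\le r}$ are compact. For large $m$ they are pairwise disjoint, by Definition 2. There are finitely many, so any two are at sup-distance at least some $\eta>0$.

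Output the partition whose image is nearest to $\bar X^{(r)}$. By Hoeffding's inequality, this fails with probability at most $2n^re^{-N\eta^2/2}$.

**(b) and (c)** Use the profiles $P,Q$ of (8). Take $L=L_\gamma$ and $a=1$ when $r<L_\gamma$. For the remaining case, $r=2$ and $\gamma<1/3$, take $L=3$ and $a=2\sqrt3\gamma$, which gives margin $\gamma$. In both cases $a<1/\cos(\pi/2L)$, so each object has the same set of possible labels under $P$ and $Q$.

Let $\xi$ be the order-$r$ lift of a single input. It has the same finite support and the same mean under $P$ and $Q$. Subtract one support point, and choose a basis of the group generated by the resulting support. In these coordinates the local limit theorem applies to both laws, with a common mean $\mu$ and positive definite covariances $\Sigma_P$ and $\Sigma_Q$.

Let $\kappa_N$ be one minus the total variation distance between the two laws of $\bar X^{(r)}$. Sum the smaller of the two point probabilities over the lattice points within $\rho\sqrt N$ of $N\mu$. Letting $N\to\infty$ and then $\rho\to\infty$ gives

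$$\liminf_N\kappa_N\ge\int\min\{\varphi_{\Sigma_P},\varphi_{\Sigma_Q}\}>0.\tag{14}$$

By the triangle inequality and (8), every estimator based on $\bar X^{(r)}$ satisfies

$$\mathbb E_P\,\mathrm{Mis}(\widehat z,z(P))+\mathbb E_Q\,\mathrm{Mis}(\widehat z,z(Q))\ge\kappa_N/4.$$

So $R_N(r)\ge\kappa_N/8$, which proves (b).

Each entry of the covariance of $\xi$ depends on the partition of at most $2r$ objects. If $2r<L$, Proposition 1 gives $\Sigma_P=\Sigma_Q$. The integral in (14) is then 1, which proves (c). $\square$

### A.7 PROOF OF PROPOSITION 2

The criterion in (1) is invariant under relabeling the inputs, so assume that every $\pi_j$ is the identity. Write $z^*=z(P)$. For $z\in[K]^n$ and permutations $\sigma_1,\dots,\sigma_N$, put

$$Y=\sum_{j,i}\big(1\{y_{ji}=\sigma_j(z_i)\}-1\{y_{ji}=z_i^*\}\big).$$

Let $d$ be the number of pairs $(j,i)$ with $\sigma_j(z_i)\ne z_i^*$. Then $d\ge nN\,\mathrm{Mis}(z,z^*)$. Also, $Y$ is a sum of $d$ independent variables in $[-1,1]$, each with mean at most $-\gamma$. Thus $\mathbb P(Y\ge0)\le e^{-\gamma^2d/2}$.

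The barycenter, with its optimal permutations, has $Y\ge0$. A union bound gives

$$\mathbb P\big(\mathrm{Mis}(\widehat z_{\rm bar},z^*)>\delta\big)\le\min\big\{1,\ K^n(K!)^Ne^{-\gamma^2nN\delta/2}\big\}.$$

Integrating over $\delta$ bounds the risk by $2(n\log K+N\log K!+1)/(\gamma^2nN)$. Since $1+\log K!\le K\log K$ for $K\ge3$, we obtain (6).

For the second claim, relabel $\widehat z_{\rm bar}$ to agree with $z^*$ as well as possible. Two events have probability tending to one.

- The vectors $\widehat z_{\rm bar}$ and $z^*$ differ in at most $\gamma cn/2$ places. This follows from (6) and Markov's inequality.
- In every input and every true cluster $k$, label $k$ occurs more often than any other label by more than $\gamma cn/2$. By Hoeffding's inequality, this fails with probability at most $NK^2e^{-\gamma^2cn/8}$.

A nonidentity permutation $\sigma$ moves at least two labels. On these events, each $y_j$ therefore agrees with $z^*$ in over $\gamma cn$ more places than with $\sigma(z^*)$. Replacing $z^*$ by $\widehat z_{\rm bar}$ changes this difference by at most $\gamma cn$. So the identity is the optimal matching of $\widehat z_{\rm bar}$ to every input.

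The normalized Hamming distance is never smaller than $\mathrm{Mis}$, and the two agree at $\widehat z_{\rm bar}$. Hence $\widehat z_{\rm bar}$ also minimizes the total Hamming distance to the inputs. It is therefore a plurality vote. $\square$

### A.8 PROOF OF THEOREM 3

Use the blocks of Appendix A.2 with $a=\gamma L^3/7$. They have margin at least $\gamma$, and $49ma^2=m\gamma^2L^6\le1$. In particular, $a$ is admissible.

**One block.** Apply a uniform permutation of $\mathbb Z_L$ to the labels of one block. Relative to the uniform law on $\mathbb Z_L^{mL}$, the resulting vector has density $f_\psi=\sum_Sf_{\psi,S}$, where $S$ ranges over subsets of the block and

$$f_{\psi,S}(y)=\frac1{L!}\sum_\sigma\prod_{i\in S}a\cos\Big(\phi_i+\psi-\frac{2\pi\sigma(y_i)}L\Big).$$

The function $f_{\psi,S}$ depends only on the coordinates in $S$ and has mean zero in each of them. Terms with different $S$ are therefore orthogonal, whatever their phases. Each cosine has mean square $1/2$, so Jensen's inequality gives $\|f_{\psi,S}\|_2^2\le(a^2/2)^{|S|}$.

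The marginal density on a set $T$ of objects is $\sum_{S\subseteq T}f_{\psi,S}$. It is determined by the law of the partition of $T$. For $|T|<L$, that law is the same in both phases, by Lemma 1 and Proposition 1. Induction on $|T|$ gives $f_{0,T}=f_{\pi/L,T}$ for all $|T|<L$. Consequently,

$$\|f_0-f_{\pi/L}\|_2^2\le4\sum_{d\ge L}\binom{mL}d\Big(\frac{a^2}2\Big)^d\le4\cdot98^{-L}(1+49a^2)^{mL}\le4\Big(\frac e{98}\Big)^L\le4\cdot36^{-L}.$$

The total variation distance between the two laws of the block's partition is thus at most $6^{-L}$.

**All blocks.** We finish with Assouad's argument. Choose the phases of the $b$ blocks independently and uniformly. For a block $B$, define the pseudometric

$$d_B(z,z')=\min_\pi\#\{i\in B:z_i\ne\pi(z_i')\}.$$

Then $n\,\mathrm{Mis}\ge\sum_Bd_B$.

An input is a uniformly random labeling of its partition, and this partition is the union of independent partitions of the blocks and the fixed noiseless clusters. Changing the phase of $B$ therefore changes the law of the $N$ inputs by at most $N6^{-L}$ in total variation. By Lemma 1, it moves the consensus by at least $mL/2$ in $d_B$.

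By the triangle inequality, the expected $d_B$-loss of any estimator, averaged over the two phases of $B$, is at least $\frac{mL}4(1-N6^{-L})$. We may assume that $N6^{-L}\le1$, since otherwise the theorem is trivial. Summing over the blocks and dividing by $n=mK$, the average risk is at least

$$\frac{bL}{4K}\big(1-N6^{-L}\big)\ge\frac18\big(1-N6^{-L}\big).\qquad\square$$
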